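# A Short Proof of the Consistency of Optimal Functional Filters for Stationary Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal functional filters, introduced by Guo, Tan and Huang, give a concentrated dynamic Karhunen–Loève expansion of a functional time series. Their main asymptotic theorem gives a convergence rate for filters estimated from sparse noisy data and shows that the redundant lags vanish in the limit. We give a short, self-contained proof. Parseval's identity reduces the rate to a variance calculation at one lag and one location, so uniform convergence of the spectral density estimator is not needed. The argument controls all filters jointly, replaces the lag-window length $L$ in the rate by $\sqrt L$, and removes a logarithm. Our bound includes the window bias $1/L$, which the original statement omits. A Gaussian moving average shows that this term is necessary, and that we obtain the original rate for exactly those window lengths for which it holds in general.

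*Keywords:* Functional time series, dynamic functional principal component analysis, optimal functional filter, Parseval's identity.

## 1 Introduction

Curves recorded day after day, such as pollutant or traffic profiles, are serially dependent and are often seen at only a few noisy points. Dynamic functional principal component analysis (Hörmann et al., 2015) summarizes them through functional filters, the Fourier coefficients of the spectral eigenfunctions. These eigenfunctions have a free phase at every frequency. Guo, Tan and Huang (2024), henceforth GTH, choose the phase that concentrates the filters most, and Guo et al. (2026) extend this choice to multivariate series.

GTH's Theorem 3 concerns the filters $\hat\phi_l$ of the $k$th component, estimated from $J$ curves with bandwidth $B$ and lag-window length $L$. It asserts that

$$
\sup_{l\in\mathbb Z}\|\hat\phi_l-\phi_l(\hat\nu)\|=O_p(r_J),\qquad \sup_{|l|>L_k}\|\hat\phi_l\|=o_p(1), \tag{1}
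$$

where $r_J=L(\delta_J+B^2)$ and $\delta_J=\{\log J/(JB^2)\}^{1/2}$. Here $\phi_l(\hat\nu)$ is the true filter with the estimated phase, and the true optimal filters vanish for $|l|>L_k$.

Existing rates of this kind go through uniform bounds. The rate $r_J$ is that of the uniform theory of Rubín and Panaretos (2020), who introduced the spectral estimator. That theory follows Hansen (2008) in using truncation, covering and exponential inequalities for mixing sequences. Li et al. (2025), under a different dependence condition, bound filter errors by a supremum over frequencies, which they control with Nagaev-type inequalities. For fully observed curves, integrated errors were used by Panaretos and Tavakoli (2013) and Hörmann et al. (2015).

In this work, we carry the integrated approach over to sparse data. First, Parseval's identity turns the filter error into an integrated spectral error, and then into a sum over lags. Second, conditioning on the curves bounds each lag by an elementary variance calculation. Third, a compactness argument shows that a nearly optimal phase is close to an optimal one. The last argument also proves GTH's Theorem 1, which characterizes the optimal filters. Serial dependence enters only through a covariance inequality, and no result of GTH or of the uniform theory is used.

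Two qualifications are needed. The rate in (1) is false when $L$ grows slowly, because it omits the bias of the Bartlett window. We prove it with $r_J+1/L$ in place of $r_J$ and show that the correction is unavoidable. Also, GTH defer their proof and some regularity conditions to a supplement that was not available to us. We therefore state every condition we use, and our comparisons refer to their main text.

Section 2 treats the population problem and Section 3 defines the estimators. Section 4 states the main theorem, Section 5 gives the example, and Section 6 concludes. All proofs are in the Supplementary Material that follows the references.

## 2 Optimal Functional Filters

Write $\|\cdot\|$ for the $L^2$ norm on $[0,1]$ or $[0,1]^2$, $\langle u,v\rangle=\int\bar uv$, and $|\cdot|$ for the Euclidean norm. If $u$ maps $[-\pi,\pi]$ into a Hilbert space and has Fourier coefficients $u_l$, Parseval's identity reads

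$$
\|u\|_*^2:=\frac1{2\pi}\int_{-\pi}^{\pi}\|u(\omega)\|^2\,d\omega=\sum_{l\in\mathbb Z}\|u_l\|^2 .
$$

Let $\{X_j;j\in\mathbb Z\}$ be a stationary sequence of real random functions on $[0,1]$ with mean $\mu$. Put $\varepsilon_j=X_j-\mu$ and

$$
c_h(t,u)=\operatorname{Cov}\{X_{j+h}(t),X_j(u)\},\qquad f(\omega)=\frac1{2\pi}\sum_{h\in\mathbb Z}c_he^{\mathrm ih\omega},
$$

where $\sum_h\|c_h\|<\infty$. The spectral decomposition is $f(t,u\mid\omega)=\sum_k\eta_k(\omega)\overline{\psi_k(t\mid\omega)}\psi_k(u\mid\omega)$, with $\eta_1\ge\eta_2\ge\dots\ge0$.

Fix $k$. Let $\psi(\omega)=\psi_k(\cdot\mid\omega)$ be a measurable version with $\|\psi(\omega)\|=1$ and $\psi(-\omega)=\overline{\psi(\omega)}$. Let $\mathcal M$ be the set of measurable phases $\nu$ with $|\nu|=1$ and $\nu(-\omega)=\overline{\nu(\omega)}$, identified when equal almost everywhere. The valid filters are

$$
\phi_l(\nu)=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(\omega)\nu(\omega)e^{-\mathrm il\omega}\,d\omega,\qquad l\in\mathbb Z,\ \nu\in\mathcal M .
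$$

They are *optimal* if $\nu$ maximizes $\sup_l\|\phi_l(\nu)\|$. Set $m=\sup_{\nu\in\mathcal M}\|\phi_0(\nu)\|$ and $\Psi(\omega_1,\omega_2)=\langle\psi(\omega_1),\psi(\omega_2)\rangle$.

**Theorem 1 (Existence and Stability of the Optimal Phase).**

(a) *Both maxima below are attained, and*

$$
\max_{\nu\in\mathcal M}\sup_l\|\phi_l(\nu)\|^2=m^2=\max_{\nu\in\mathcal M}\frac1{4\pi^2}\iint\Psi(\omega_1,\omega_2)\overline{\nu(\omega_1)}\nu(\omega_2)\,d\omega_1d\omega_2 . \tag{2}
$$

*Every maximizer of the quadratic form gives optimal filters whose norm is largest at lag zero.*

(b) *If the only maximizers of the quadratic form are $\pm\tilde\nu$, then $\min_\pm\|\nu\mp\tilde\nu\|_*\to0$ as $\|\phi_0(\nu)\|\to m$ with $\nu\in\mathcal M$.*

Part (a) is the characterization in GTH's Theorem 1. Part (b) is what the second claim in (1) requires.

## 3 Estimation

The data are $Y_{jz}=X_j(t_{jz})+\tau_{jz}$ for $1\le j\le J$ and $1\le z\le N_j$. We write GTH's estimators through their normal equations.

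### 3.1 Local Linear Smoothers and the Mean Function

Let $K$ be a kernel. For $u\in\mathbb R^d$, $d\in\{1,2\}$, put

$$
U(u)=(1,u^\top)^\top,\qquad w(u)=U(u)\prod_{r\le d}K(u_r),\qquad Q(u)=w(u)U(u)^\top .
$$

For any function $\kappa$ on $\mathbb R^d$, write $\kappa_B(u)=B^{-d}\kappa(u/B)$. Given locations $x_i$, weights $a_i$ and responses $y_i$, the local linear estimate at $x$ is the first coordinate $[S^{-1}T]_0$, where

$$
S(x)=\sum_ia_iQ_B(x_i-x),\qquad T(x)=\sum_ia_iw_B(x_i-x)y_i . \tag{3}
$$

For every vector $b$,

$$
\big|[S^{-1}T]_0-[b]_0\big|\le|T-Sb|\,/\,\lambda_{\min}(S). \tag{4}
$$

The mean estimator is $\hat\mu=[S_\mu^{-1}T_\mu]_0$. It uses locations $t_{jz}$, weights $1/(JN_j)$, responses $Y_{jz}$ and bandwidth $B_\mu$.

### 3.2 Spectral Density and Optimal Functional Filters

For $|h|<L$, let $I_h$ be the set of ordered pairs $i=((j+h,z_1),(j,z_2))$ of distinct observations. Let $M_{jh}$ be the number of such pairs for a given $j$, and $n_h$ the number of $j$ with $M_{jh}>0$. Put

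$$
x_i=(t_{(j+h)z_1},t_{jz_2}),\qquad a_i=1/(n_hM_{jh}).
$$

When all $N_j\ge2$, we have $n_h=J-|h|$ and these are GTH's weights. Their criterion divides by $N_j(N_j-1)$ at lag zero; our convention leaves curves with $N_j=1$ out of that one average.

Let $e_i,e_i'$ be the residuals $Y-\mu(t)$ of the two observations in $i$, and let $\hat e_i,\hat e_i'$ be the residuals $Y-\hat\mu(t)$. Define $S_h$, $T_h$ and $\hat T_h$ by (3), summing over $I_h$, with responses $e_ie_i'$ for $T_h$ and $\hat e_i\hat e_i'$ for $\hat T_h$. The Bartlett weights $W_h=(1-|h|/L)_+$ sum to $L$, so the pooled smoother in GTH's equations (21)–(22) is

$$
\hat f(\omega)=\frac1{2\pi}\sum_{|h|<L}W_h\hat c_he^{\mathrm ih\omega},\qquad \hat c_h=[S^{-1}\hat T_h]_0,\qquad S=\frac1L\sum_{|h|<L}W_hS_h .
$$

The $\hat c_h$ are real and $\hat c_{-h}(t,u)=\hat c_h(u,t)$. Hence $\hat f(\omega)$ is Hermitian, and its $k$th unit eigenfunction can be chosen with $\hat\psi(-\omega)=\overline{\hat\psi(\omega)}$. Estimators may be given arbitrary admissible values where they are undefined, and all choices are taken measurable.

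Define $\hat\phi_l(\nu)$ from $\hat\psi$ as in Section 2. Let $\hat\nu$ maximize $\|\hat\phi_0(\nu)\|$, and set $\hat\phi_l=\hat\phi_l(\hat\nu)$. (The "arg min" in GTH's equation (24) is a misprint for "arg max".) Moving a phase between $\hat\psi$ and $\hat\nu$ does not change $\hat\phi_l$. As in GTH, we may therefore assume $\langle\psi(\omega),\hat\psi(\omega)\rangle\ge0$.

## 4 Statistical Consistencies

The curves, counts, observation times and errors are assumed mutually independent.

**Assumption 1 (Mixing and moments).** The sequence $\{X_j\}$ is stationary, with strong mixing coefficients $\alpha(h)\le Ch^{-\beta}$, $\beta>2$. Moreover, $\sup_t\operatorname E|X_0(t)|^q<\infty$ for some $q>4$ with $\beta(1-4/q)>1$.

**Assumption 2 (Sampling and errors).** The $t_{jz}$ are i.i.d. with a density $g$ bounded away from $0$ and $\infty$ on $[0,1]$. The $N_j$ are i.i.d. on $\{1,\dots,N_{\max}\}$ with $\mathbb P(N_j\ge2)>0$. The $\tau_{jz}$ are i.i.d. with mean zero and finite variance.

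**Assumption 3 (Kernel and smoothness).** $K$ is a symmetric probability density with a finite third absolute moment, and $K(u)$ and $uK(u)$ are Lipschitz. The functions $\mu$ and $c_h$ have continuous derivatives up to order two, bounded uniformly in $h$.

**Assumption 4 (Simple eigenvalue).** For every $\omega$, $\eta_{k-1}(\omega)>\eta_k(\omega)>\eta_{k+1}(\omega)$, where $\eta_0=\infty$.

**Assumption 5 (Unique and finite optimal filters).** The only maximizers of the quadratic form in (2) are $\pm\tilde\nu$, and $\phi_l(\tilde\nu)=0$ for $|l|>L_k$.

GTH assume $\beta>(2s-2)/(s-2)$ for some $s>2$. Assumption 1 then allows $q=2s$, which gives the products being smoothed $s$ moments. Both of GTH's kernel classes satisfy our Lipschitz condition. Assumption 4 is their eigengap condition together with their convention that $\psi_k$ is unique up to phase, and Assumption 5 is theirs.

In place of the regularity conditions deferred to their supplement, we use the moment of order $q$, the independence of the times, $\mathbb P(N_j\ge2)>0$, and the remaining parts of Assumption 3.

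**Theorem 2 (Consistency of Optimal Functional Filters).** *Let Assumptions 1–4 hold, with $L\to\infty$, $LB^2=O(1)$ and $\delta_J\to0$. Let $\zeta_J\to0$ satisfy $\sup_t|\hat\mu(t)-\mu(t)|=O_p(\zeta_J)$, and put*

$$
\rho_J=\sqrt L\,\big\{(JB^2)^{-1/2}+B^2+\zeta_J\big\}.
$$

(a) *We have $\big\{\sum_l\|\hat\phi_l-\phi_l(\hat\nu)\|^2\big\}^{1/2}=O_p(\rho_J+1/L)$.*

(b) *If Assumption 5 holds and $\rho_J\to0$, then $\min_\pm\sum_l\|\hat\phi_l\mp\phi_l(\tilde\nu)\|^2=o_p(1)$. In particular, $\sum_{|l|>L_k}\|\hat\phi_l\|^2=o_p(1)$.*

(c) *If $B_\mu\to0$ and $JB_\mu^2\to\infty$, one may take $\zeta_J=(JB_\mu^2)^{-1/2}+B_\mu^2$.*

GTH's conditions on the tuning parameters are

$$
L\to\infty,\qquad \frac{\log J}{J^\theta B^2}\to0,\qquad LB^2\to0,\qquad L=o\big(\delta_J^{-(s-2)/(s-1)}\big), \tag{5}
$$

where $\theta=1-4(s-1)/\{\beta(s-2)\}<1$. Their statement does not specify $B_\mu$.

**Corollary 1 (Theorem 3 of GTH).** *Let Assumptions 1–5 and (5) hold. Suppose $\zeta_J=O\{(\delta_J+B^2)^{3/4}\}$, as is the case if $B_\mu\asymp B$ or $J^{-1/4}\lesssim B_\mu\lesssim J^{-1/8}$. Then*

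$$
\sup_l\|\hat\phi_l-\phi_l(\hat\nu)\|=O_p(r_J+1/L),\qquad \sup_{|l|>L_k}\|\hat\phi_l\|=o_p(1).
$$

*In particular, (1) holds whenever $1/L=O(r_J)$.*

**Remark.** The condition on $\zeta_J$ is weaker than asking the mean to converge at the covariance rate $\delta_J+B^2$, and it covers the usual choice $B_\mu\asymp J^{-1/5}$. Theorem 2 is sharper than the corollary. With $B_\mu=B\asymp J^{-1/6}$ and $L\asymp J^{2/9}$ it gives the rate $J^{-2/9}$, whereas $r_J+1/L\ge J^{-1/6}$ for every choice of $L$ and $B$.

## 5 An Example

Let $v_1(t)=1$, $v_2(t)=\sqrt2\cos\pi t$ and $\vartheta=\pi/8$. With $\xi_j$ i.i.d. standard normal, put

$$
X_j=\xi_j\,v_1\cos\vartheta+\xi_{j+1}\,v_2\sin\vartheta . \tag{6}
$$

Take $k=1$, $N_j=2$, uniform times, Gaussian errors, the Epanechnikov kernel and $B_\mu=B$.

**Proposition 1 (Necessity of the Window Bias).** *Model (6) satisfies Assumptions 1–5 with arbitrarily large $q$ and $\beta$. Under (5), the rate in (1) holds for this model if and only if $1/L=O(r_J)$.*

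For instance, $B=J^{-1/6}$ and $L=\lceil\log J\rceil$ satisfy (5) for large $\beta$, and the rate in (1) fails. The model is smooth, Gaussian and 1-dependent, so stronger smoothness, moment or mixing conditions cannot remove the term $1/L$.

## 6 Discussion

Filters are Fourier coefficients of functions with values in $L^2[0,1]$. The spectral error therefore needs to be controlled only in mean square over frequency and location. The suprema that remain in the proof concern the independent design points and the mean, and both are elementary to handle. The argument gives no uniform bound on $\hat f$. Like GTH's theorem, it concerns an exact maximizer $\hat\nu$ and does not address the convergence of their projected gradient algorithm.

## Supplementary Material

### A Proof of Theorem 1

The choice of phase below is the duality between unimodular quadratic maximization and $L^1$ principal components. See Tsagkarakis et al. (2017) for its finite-dimensional form.

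**(a)** The quadratic form in (2) equals $\|\phi_0(\nu)\|^2$. Also $\phi_l(\nu)=\phi_0(\nu e^{-\mathrm il\cdot})$ with $\nu e^{-\mathrm il\cdot}\in\mathcal M$. This proves everything except attainment. It also gives $m>0$, because $\sum_l\|\phi_l(\nu)\|^2=1$.

Let $\|\phi_0(\nu_n)\|\to m$. The map $\phi_0$ is a Hilbert–Schmidt operator, so along a subsequence $\phi_0(\nu_n)\to v$, with $v$ real and $\|v\|=m$. Put $p(\omega)=\langle v,\psi(\omega)\rangle$. Define $\nu^\pm\in\mathcal M$ to be $\bar p/|p|$ where $p\ne0$, and $\pm1$ where $p=0$. Then

$$
m^2=\lim_n\frac1{2\pi}\int p\,\nu_n\le\frac1{2\pi}\int|p|=\langle v,\phi_0(\nu^\pm)\rangle\le m\|\phi_0(\nu^\pm)\|\le m^2 . \tag{7}
$$

Equality holds throughout, so both $\nu^+$ and $\nu^-$ are maximizers.

**(b)** These two maximizers agree on $\{p\neq0\}$, which has positive measure. Uniqueness up to sign forces $\nu^+=\nu^-$, so $p\ne0$ almost everywhere. By (7),

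$$
\int|p|\,|\nu_n-\nu^+|^2=2\int|p|-2\operatorname{Re}\int p\,\nu_n\to0 .
$$

Thus $\nu_n\to\nu^+\in\{\pm\tilde\nu\}$ in measure, and hence in $L^2$ by boundedness. Every maximizing sequence has such a subsequence, which proves (b). ∎

### B Three Lemmas

We use two classical inequalities.

- *Davydov (1968).* If $V,V'$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, and $p>2$, then $|\operatorname{Cov}(V,V')|\le12\,\alpha^{1-2/p}(\operatorname E|V|^p\operatorname E|V'|^p)^{1/p}$.
- *Chernoff.* A binomial variable with mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$.

The first gives $\sup|c_h|\le C|h|^{-\beta(1-2/q)}$ for $h\ne0$. The number $\beta(1-2/q)$ is the average of $\beta>2$ and $\beta(1-4/q)>1$, so it exceeds $3/2$. Hence

$$
\sum_h\sup|c_h|<\infty,\qquad\sum_hh^2\|c_h\|^2<\infty . \tag{8}
$$

The hypotheses of Theorem 2 imply $B\to0$ and $L=o(J)$. We condition throughout on counts $N_j$ with $n_0\ge J\,\mathbb P(N_1\ge2)/2$, an event whose probability tends to one. The constants $c,C>0$ do not depend on these counts, nor on $J$, $h$ or $x$. For large $J$ and each $|h|<L$:

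- $\sum_{i\in I_h}a_i=1$ and $c/J\le a_i\le C/J$;
- each $x_i$ has density $g(y_1)g(y_2)$;
- each pair in $I_h$ shares an observation with at most $4N_{\max}$ pairs in $I_h$.

**Lemma 1 (Variance at One Lag).** *Let $\kappa\in L^1\cap L^2(\mathbb R^2)$, and let $\chi(v)$ be one of $1$, $v$ and $1+|v|$. Then $A=\sum_{i\in I_h}a_i\kappa_B(x_i-x)\chi(e_i)\chi(e_i')$ satisfies $|\operatorname EA|\le C$ and $\operatorname{Var}A\le C/(JB^2)$.*

*Proof.* Write $A=\sum a_iZ_i$. We have $|\chi(\varepsilon+\tau)|\le(1+|\varepsilon|)(1+|\tau|)$, and the two errors in a pair are independent. So $\operatorname E\{\chi(e_i)^2\chi(e_i')^2\mid x_i\}\le C$, which gives $\operatorname E|Z_i|\le C$ and $\operatorname EZ_i^2\le CB^{-2}$.

Given all the curves $X$, terms that share no observation are independent. Therefore

$$
\operatorname E\operatorname{Var}(A\mid X)\le C\sum_ia_i^2\operatorname EZ_i^2\le C/(JB^2).
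$$

Next, $\operatorname E(A\mid X)=n_h^{-1}\sum_{j:M_{jh}>0}V_j$, where $V_j$ is a function of $(X_j,X_{j+h})$ with

$$
|V_j|\le C\int_{[0,1]^2}|\kappa_B(y-x)|\,\{1+|\varepsilon_{j+h}(y_1)|\}\{1+|\varepsilon_j(y_2)|\}\,dy .
$$

The Minkowski and Cauchy–Schwarz inequalities give $\operatorname E|V_j|^{q/2}\le C$. Thus $|\operatorname{Cov}(V_j,V_{j+r})|$ is at most $C$ for $0\le r\le|h|$. For $r>|h|$, Davydov's inequality bounds it by $C\alpha(r-|h|)^{1-4/q}$, which is summable in $r$. Hence $\operatorname{Var}\operatorname E(A\mid X)\le CL/J\le C/(JB^2)$. ∎

**Lemma 2 (Design Matrices).** *With probability tending to one, $\inf_x\lambda_{\min}\{S(x)\}\ge c$. The same holds for $S_\mu$ if $B_\mu\to0$ and $JB_\mu^2\to\infty$.*

*Proof.* Choose a compact interval $D\subset(0,\infty)$ of positive length with $K\ge c$ on $\pm D$, and let $D'$ be its middle third. Divide $[0,1]^2$ into equal square cells with side between $\sigma B/2$ and $\sigma B$. Here $\sigma$ is a small constant depending only on $D$.

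For each $h$, greedily select at least $cJ$ pairs in $I_h$ that share no observation. Their locations are i.i.d., so the number in a given cell is binomial with mean at least $cJB^2$. By Chernoff's bound, every cell carries weight at least $cB^2$ at every lag, except with probability at most $CLB^{-2}e^{-cJB^2}$. This tends to zero because $\delta_J\to0$.

Fix $x$ and a unit vector $b\in\mathbb R^3$. Choose signs so that the square $x+B(\pm D\times\pm D)$ lies in $[0,1]^2$. All norms on affine functions are equivalent, so $|b^\top U(u^*)|\ge c^*$ for some $u^*\in\pm D'\times\pm D'$, where $c^*>0$ depends only on $D$.

The function $b^\top U$ is 1-Lipschitz. For small $\sigma$, the cell containing $x+Bu^*$ therefore lies in that square, and $|b^\top U\{(y-x)/B\}|\ge c^*/2$ for all $y$ in the cell. This cell contributes at least $cB^2\cdot cB^{-2}$ to $b^\top S_h(x)b$, and all other contributions are nonnegative. Averaging over $h$ proves the claim. For $S_\mu$, use intervals and the points $t_{j1}$. ∎

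**Lemma 3 (Mean Function).** *If $B_\mu\to0$ and $JB_\mu^2\to\infty$, then $\sup_t|\hat\mu(t)-\mu(t)|=O_p\{(JB_\mu^2)^{-1/2}+B_\mu^2\}$.*

*Proof.* We use the Fourier device of Yao et al. (2005). The function $w(u)=(K(u),uK(u))^\top$ can be written as $\int\check w(v)e^{\mathrm iuv}dv$ with $\check w$ integrable, by Bernstein's classical dyadic argument. Indeed, $w$ is Lipschitz and $\int(1+|u|)|w|<\infty$. Splitting at $|u|=r^{-1/2}$ gives $\int|w(u+r)-w(u)|^2du\le Cr^{3/2}$ for $0<r\le1/4$. By Plancherel and Cauchy–Schwarz, $\int_{1/r\le|v|\le2/r}|\check w|\le Cr^{1/4}$, which is summable over dyadic $r$.

By (4) with $b=(\mu(t),B_\mu\mu'(t))^\top$ and Lemma 2, it suffices to bound

$$
R(t)=\sum_{j,z}\frac{w_{B_\mu}(t_{jz}-t)}{JN_j}\big\{Y_{jz}-\mu(t)-\mu'(t)(t_{jz}-t)\big\}.
$$

Taylor's formula gives $|\operatorname ER(t)|\le CB_\mu^2$. Let $y_{jz}$ be any one of the three arrays $Y_{jz}$, $1$ and $t_{jz}$, and put $Z_y(v)=\sum_{j,z}(JN_j)^{-1}y_{jz}e^{\mathrm ivt_{jz}/B_\mu}$. Terms from curves $j\ne j'$ have covariance at most $J^{-2}\sup|c_{j-j'}|$ in modulus. So (8) gives $\operatorname{Var}Z_y(v)\le C/J$ for all $v$. Inserting the Fourier representation of $w$,

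$$
\operatorname E\sup_t|R(t)-\operatorname ER(t)|\le\frac C{B_\mu}\sum_y\int|\check w(v)|\operatorname E|Z_y(v)-\operatorname EZ_y(v)|\,dv\le\frac C{B_\mu\sqrt J}.\qquad∎
$$

### C Proofs of Theorem 2 and Corollary 1

Part (c) is Lemma 3. For the other parts, put $f_L(\omega)=(2\pi)^{-1}\sum_hW_hc_he^{\mathrm ih\omega}$.

**Step 1: one lag.** Let $b_h(x)=(c_h(x),B\nabla c_h(x)^\top)^\top$. All the $x_i$ have the same law, so $\operatorname ES=\operatorname ES_h$. Also $\operatorname E(e_ie_i'\mid x_i)=c_h(x_i)$ for $i\in I_h$. Hence, by Taylor's formula,

$$
\operatorname E(T_h-Sb_h)=\int_{[0,1]^2} w_B(y-x)\big\{c_h(y)-c_h(x)-\nabla c_h(x)^\top(y-x)\big\}g(y_1)g(y_2)\,dy=O(B^2).
$$

The functions $K$ and $uK$ are Lipschitz and integrable, hence bounded. With the third moment of $K$, this puts the entries of $w$ and $Q$ in $L^1\cap L^2$. By Lemma 1, the entries of $T_h$ and $S_h$ have variance at most $C/(JB^2)$. So do those of the convex combination $S$. Uniformly in $h$ and $x$, therefore,

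$$
\operatorname E|T_h-Sb_h|^2\le C\{(JB^2)^{-1}+B^4\}. \tag{9}
$$

Let $\Delta=\sup|\hat\mu-\mu|$. When $\Delta\le1$,

$$
|\hat T_h-T_h|\le\Delta H_h,\qquad H_h:=\sum_{i\in I_h}a_i|w_B(x_i-x)|(1+|e_i|)(1+|e_i'|),
$$

and Lemma 1 gives $\operatorname EH_h^2\le C$.

**Step 2: the spectral density.** Combine Parseval's identity, (4) and Lemma 2. With probability tending to one,

$$
\|\hat f-f_L\|_*^2\le\sum_{|h|<L}\|\hat c_h-c_h\|^2\le C\sum_{|h|<L}\int|T_h-Sb_h|^2dx+C\Delta^2\sum_{|h|<L}\int H_h^2\,dx .
$$

Apply Markov's inequality to each sum, using (9) and $\operatorname EH_h^2\le C$. For the window bias, use Parseval's identity, $0\le1-W_h\le|h|/L$ and (8). We obtain

$$
\|\hat f-f_L\|_*=O_p(\rho_J),\qquad\|f_L-f\|_*\le C/L . \tag{10}
$$

**Step 3: the eigenfunction.** This is the one-vector case of the argument of Davis and Kahan (1970). By Assumption 4 and continuity in $\omega$, the eigenvalue $\eta_k(\omega)$ stays at distance at least some $\gamma>0$ from the rest of the spectrum, which includes zero. We claim that

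$$
\|\hat\psi(\omega)-\psi(\omega)\|\le2\sqrt2\,\gamma^{-1}\|\hat f(\omega)-f(\omega)\| . \tag{11}
$$

Fix $\omega$, and put $d=\|\hat f-f\|$ and $a=\langle\psi,\hat\psi\rangle\in[0,1]$. The claim is trivial if $d\ge\gamma$. Otherwise, the min–max principle shows that the $k$th eigenvalue of $\hat f$ is within $d$ of $\eta_k$. Let $F$ be the operator $v\mapsto\int f(t,\cdot\mid\omega)v(t)\,dt$. Then

$$
\gamma\sqrt{1-a^2}\le\|(F-\eta_k)\hat\psi\|\le2d,\qquad\|\hat\psi-\psi\|^2=2(1-a)\le2(1-a^2),
$$

which proves (11).

**Step 4: the filters.** Since $|\hat\nu|=1$, Parseval's identity gives

$$
\sum_l\|\hat\phi_l-\phi_l(\hat\nu)\|^2=\|\hat\psi-\psi\|_*^2=:d_J^2 .
$$

By (10) and (11), $d_J=O_p(\rho_J+1/L)$. This is (a).

For every $\nu\in\mathcal M$, we have $\|\hat\phi_0(\nu)-\phi_0(\nu)\|\le d_J$. Since $\hat\nu$ is a maximizer,

$$
\|\phi_0(\hat\nu)\|\ge\|\hat\phi_0(\hat\nu)\|-d_J\ge\|\hat\phi_0(\tilde\nu)\|-d_J\ge m-2d_J .
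$$

If $\rho_J\to0$, Theorem 1(b) now gives $\min_\pm\|\hat\nu\mp\tilde\nu\|_*=o_p(1)$. Finally, $\|\hat\psi\hat\nu\mp\psi\tilde\nu\|_*\le d_J+\|\hat\nu\mp\tilde\nu\|_*$, and Parseval's identity gives (b). ∎

*Proof of Corollary 1.* Conditions (5) imply $\delta_J\to0$ and $r_J\to0$. With $y=\delta_J+B^2$, the weighted arithmetic–geometric mean inequality gives

$$
\rho_J\le C\sqrt L\,y^{3/4}=C(Ly)^{3/4}(1/L)^{1/4}\le C(r_J+1/L)\to0 .
$$

Both conclusions follow from Theorem 2. It remains to check the two choices of $B_\mu$. If $B_\mu\asymp B$, part (c) gives $\zeta_J=O(y)$. If $J^{-1/4}\lesssim B_\mu\lesssim J^{-1/8}$, it gives $\zeta_J=O(J^{-1/4})$. This is $O(y^{3/4})$ because $y\ge(\delta_J^2B^2)^{1/3}\ge J^{-1/3}$. ∎

### D Proof of Proposition 1

In model (6), $f$ has rank one, $\eta_1=1/(2\pi)$, and $\psi(\omega)=v_1\cos\vartheta+e^{\mathrm i\omega}v_2\sin\vartheta$. Assumptions 1–4 are immediate. If $\nu\in\mathcal M$ has Fourier coefficients $\nu_l$, then $\sum_l|\nu_l|^2=1$ and

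$$
\|\phi_0(\nu)\|^2=|\nu_0|^2\cos^2\vartheta+|\nu_{-1}|^2\sin^2\vartheta\le\cos^2\vartheta .
$$

Equality holds exactly when $\nu=\pm1$. So $m=\cos\vartheta$, and Assumption 5 holds with $L_1=1$.

In the basis $(v_1,e^{\mathrm i\omega}v_2)$, the kernel $2\pi f_L(\omega)$ has diagonal entries $\cos^2\vartheta$ and $\sin^2\vartheta$, and off-diagonal entries $(1-1/L)\cos\vartheta\sin\vartheta$. Its eigengap is at least $\cos2\vartheta$. Its leading eigenfunction is

$$
\psi_L(\omega)=v_1\cos\vartheta_L+e^{\mathrm i\omega}v_2\sin\vartheta_L,\qquad\vartheta_L=\tfrac12\arctan(1-1/L),
$$

and $\cos\vartheta_L\ge m+c/L$.

Since $B_\mu=B$, we have $\rho_J=O(r_J)$. Apply (11) with $f_L$ in place of $f$, and use (10). This gives a phase $\nu\in\mathcal M$ with $\|\hat\psi\nu-\psi_L\|_*=O_p(r_J)$. Hence $\|\hat\phi_0\|\ge\|\hat\phi_0(\nu)\|\ge\cos\vartheta_L-O_p(r_J)$. Because $\|\phi_0(\hat\nu)\|\le m$,

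$$
\|\hat\phi_0-\phi_0(\hat\nu)\|\ge c/L-O_p(r_J).
$$

The rate in (1) therefore forces $1/L=O(r_J)$. The converse is Corollary 1. ∎
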